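\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RE}{\textnormal{RE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{propA}{Proposition}
\renewcommand{\thepropA}{A.\arabic{propA}}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{A Short Proof of the Convergence Rate\\
of the High-Dimensional CCE Estimator}}
\author{Claude}
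\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent The high-dimensional common correlated effects (HD-CCE) estimator of
R\"ucker, Vogt, Linton and Walsh removes interactive fixed effects from a panel
regression by an estimated projection and then runs the lasso. We give a short
proof of its convergence rate. One argument covers both fixed and growing time
series length. It involves no expansion of the projection, no perturbation of
inverse matrices and no strong approximation of mixing sequences. The projection
enters only through a norm bound, which follows from second moments. The argument
gives a somewhat faster rate than the original one under weaker growth and
sparsity conditions. It also yields asymptotic normality of the desparsified
estimator.
\end{abstract}


\section{Introduction}

Panel regressions in economics and finance often face two difficulties at once.
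The list of candidate regressors is long, and these regressors respond to
unobserved common shocks that also move the outcome. Both are captured by the model
\[ Y_{it} = \beta^\top X_{it} + \gamma_i^\top F_t + \varepsilon_{it}
   \qquad (1 \le i \le n,\ 1 \le t \le T), \]
in which $\beta \in \reals^p$ has $s$ non-zero entries and $F_t$ is a vector of
latent factors. \citet{RVLW}, henceforth RVLW, estimate $\beta$ by projecting out
the leading principal components of the cross-sectionally averaged regressors and
applying the lasso to what remains. Their main theorem (Theorem 6.1) gives the
$\ell_1$-rate of this HD-CCE estimator for large and for small $T$.

Their proof writes the estimated projection as
$\widehat{\bs\Pi} = \bs\Pi - \widehat{\bs R}$, where $\bs\Pi$ is the true
projection and $\widehat{\bs R}$ is a sum of four matrix products involving
inverses of random matrices. Each product is tracked through the noise term and
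the Gram matrix of the lasso, uniformly over units and regressors. For large $T$
this takes nine propositions and sixteen auxiliary bounds, and the bounds are then
reworked for small $T$.

We show that the expansion can be dispensed with. It suffices to know that
$\widehat{\bs\Pi}$ is an orthogonal projection, depends only on the regressors,
and lies within $O_p(n^{-1/2})$ of $\bs\Pi$. This looks too crude for a rate that
can be nearly $1/n$. Three observations make it enough.
\begin{enumerate}[label=(\roman*)]
\item In the factor part of the noise, we sum over the units \emph{before} taking
norms. The weighted sum of the idiosyncratic regressors then supplies a second
factor $n^{-1/2}$, however it may depend on $\widehat{\bs\Pi}$.
\item In the idiosyncratic part of the noise, we condition on the regressors. The
projection is then a fixed contraction and need not be compared with $\bs\Pi$.
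\item The restricted eigenvalue condition passes from one design to another by the
triangle inequality once their columns are close. Gram matrices and their cross
terms never appear.
\end{enumerate}
The resulting theorem allows any penalty of larger order than
$\sqrt{\log(2p)/(nT)} + 1/n$ and contains both parts of Theorem 6.1 of RVLW. We
make explicit a bound on the size of the loadings $\gamma_i$ which RVLW use
tacitly and without which the statement fails (Remark \ref{rem:gamma}). The same
estimates give their second result, the limit distribution of the desparsified
estimator (Theorem 6.2).

\subsubsection*{Literature review}

The CCE method is due to \citet{Pesaran}. The HD-CCE estimator and its rate first
appeared in \citet{VWL}, the initial version of RVLW. From these authors we keep
the overall plan of bounding the effective noise and verifying a restricted
eigenvalue condition, which is the standard route for the lasso \citep{BRT,BvdG}.
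For inference we keep their three-term decomposition, which builds on \citet{vdG},
and their conditioning on the regressors. Two later papers use the same
projection. \citet{RVL} treat additive models. They do not restrict the serial
dependence and need $s$ to be of smaller order than $\sqrt n$, so their theory
does not contain the large-$T$ theorem considered here. \citet{CPC} combine the
projection with double machine learning. As we do, they argue with the singular
values of the averaged regressor matrix, but they rely on the matrix Bernstein
inequality, light tails and $(T+p)^2\log^2(T+p) = o(nT)$.

The individual devices below are classical. The bound on $\widehat{\bs\Pi}$ is an
elementary case of the perturbation theory of \citet{Wedin}. Lemma
\ref{lem:moment} uses the martingale decomposition of \citet{McLeish}. Lemma
\ref{lem:squares} combines the symmetric polynomial method of \citet{SSS} with a
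product inequality of the type introduced by \citet{VR}. What we add is an
arrangement of the proof in which these devices suffice.

\subsubsection*{Structure of the paper}

Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimators.
Section \ref{sec:theory} states the results and deduces those of RVLW. Appendix A
contains the whole proof of the rate, and Appendix B that of the limit
distribution.

\subsubsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for
the Frobenius norm and $\|V\|_{L^q} = (\ex|V|^q)^{1/q}$. The $k$-th largest
singular value of $\bs A$ is $\sigma_k(\bs A)$, taken to be $0$ if $k$ exceeds a
dimension of $\bs A$. Column $j$ of $\bs A$ is $A_{(j)}$. Deleting column $j$
gives $\bs A_{(-j)}$ and deleting row $j$ gives $\bs A_{-j}$. A bar denotes the
average over $i$. For $T$-vectors and matrices with $T$ rows, dropping the index
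$i$ means stacking over $i$. Thus $\bs X$ has $nT$ rows and
$\|X_{(j)}\|^2 = \sum_i \|X_{i(j)}\|^2$. ``With high probability'' means with
probability tending to $1$. The letters $c$ and $C$ denote positive constants that
do not depend on $n$ and may change from line to line.


\section{Model framework}\label{sec:model}

The data for unit $i$ are $Y_i \in \reals^T$ and $\bs X_i \in \reals^{T\times p}$.
They satisfy
\begin{equation}\label{eq:model}
Y_i = \bs X_i\beta + e_i, \qquad e_i = \bs F\gamma_i + \varepsilon_i, \qquad
\bs X_i = \bs F\bs\Gamma_i^\top + \bs Z_i .
\end{equation}
The factor matrix $\bs F \in \reals^{T\times K}$ is non-random. The loadings
$\gamma_i \in \reals^K$ and $\bs\Gamma_i \in \reals^{p\times K}$ are random. With
$\Gamma_{i,j} \in \reals^K$ the $j$-th row of $\bs\Gamma_i$, we have
$X_{i(j)} = \bs F\Gamma_{i,j} + Z_{i(j)}$. Let $S$ be the support of $\beta$ and
$s = |S|$. Limits are taken as $n \to \infty$, and each of $T$, $p$ and $s$ may
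stay fixed or grow with $n$.

We normalize $\bs F^\top\bs F = T\bs I_K$. Then $\bs P = \bs F\bs F^\top/T$
projects onto the factor space and $\bs\Pi = \bs I - \bs P$ onto its orthogonal
complement. The stack of the matrices $\bs\Pi\bs X_i = \bs\Pi\bs Z_i$ is denoted
by $\bs X^\perp$.

For inference on one coefficient $\beta_j$, the $j$-th regressor is generated, as
in Section 2 of RVLW, by a nodewise equation with a sparse vector $\theta$:
\begin{equation}\label{eq:node}
X_{i(j)} = \bs X_{i(-j)}\theta + w_i, \qquad w_i = \bs F\mu_i + u_i ,
\end{equation}
where $\Gamma_{i,j} = \bs\Gamma_{i,-j}^\top\theta + \mu_i$ and
$Z_{i(j)} = \bs Z_{i(-j)}\theta + u_i$.


\section{Estimation and inference}\label{sec:est}

\subsection{Definition of the HD-CCE estimator}

\paragraph{Step 1: The number of factors.}
Let $\widehat\psi_1 \ge \dots \ge \widehat\psi_p$ be the eigenvalues of
$\overline{\bs X}^\top\overline{\bs X}/T$. Given a threshold $\tau > 0$, let
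$\widehat K$ be the number of indices $k$ with $\widehat\psi_k \ge \tau$.

\paragraph{Step 2: The projection.}
Collect the first $\widehat K$ orthonormal eigenvectors in $\widehat{\bs U}$. Let
$\widehat{\bs\Pi}$ project onto the orthogonal complement of the column space of
$\overline{\bs X}\widehat{\bs U}$.

\paragraph{Step 3: The lasso.}
With $\widehat Y_i = \widehat{\bs\Pi}Y_i$ and
$\widehat{\bs X}_i = \widehat{\bs\Pi}\bs X_i$, take any
\[ \widehat\beta_\lambda \in \argmin_{b \in \reals^p}
   \Big\{ \frac{1}{nT}\|\widehat Y - \widehat{\bs X}b\|^2
   + \lambda\|b\|_1 \Big\}. \]

\subsection{The desparsified HD-CCE estimator}

Define $\widetilde{\bs\Pi}$ like $\widehat{\bs\Pi}$, with the same $\widehat K$
but with $\overline{\bs X}_{(-j)}$ in place of $\overline{\bs X}$. Put
$\widetilde Y_i = \widetilde{\bs\Pi}Y_i$ and
$\widetilde{\bs X}_i = \widetilde{\bs\Pi}\bs X_i$. Let $\widetilde\beta$ be the
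lasso of $\widetilde Y$ on $\widetilde{\bs X}$ with penalty $\lambda$, and
$\widetilde\epsilon$ its residual vector. Let $\widetilde\theta$ be the lasso of
$\widetilde X_{(j)}$ on $\widetilde{\bs X}_{(-j)}$ with penalty $\kappa$, and
$\widetilde\Delta$ its residual vector. The estimators of $\beta_j$ and of the
error variance are
\[ \widetilde b_j = \widetilde\beta_j +
   \frac{\widetilde\Delta^\top\widetilde\epsilon}
        {\widetilde\Delta^\top\widetilde X_{(j)}},
   \qquad
   \widetilde\sigma_\varepsilon^2 =
   \frac{\|\widetilde\epsilon\|^2}{n(T-\widehat K)}. \]


\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions for the HD-CCE estimator}

\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
\item\label{A1} The arrays $\{(\gamma_i,\bs\Gamma_i)\}$, $\{\bs Z_i\}$ and
$\{\varepsilon_i\}$ are mutually independent, and each is independent across $i$.
We have $\ex\bs\Gamma_i = \bs\Gamma$, $\ex\bs Z_i = \bs 0$ and
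$\ex\varepsilon_i = 0$. For some $\nu > 8$, all entries of $\bs\Gamma_i$,
$\bs Z_i$ and $\varepsilon_i$ have $L^\nu$-norm at most $C$. Moreover,
$\sum_i\|\gamma_i\|^2 = O_p(n)$.
\item\label{A2} Each of the scalar series $(\varepsilon_{it})_{t \le T}$ and
$(Z_{it,j})_{t \le T}$ has strong mixing coefficients at most
$\alpha(k) := Ca^k$, where $0 < a < 1$ is fixed.
\item\label{A3} $K$ is fixed, $K < T$, $K \le p$ and
$\sigma_K(\bs\Gamma) \ge c\sqrt p$.
\item\label{A4} $p\max\{n,T\} = O(n^{\nu/2-\xi})$ for some $\xi > 0$.
\item\label{A5} $\tau = o(p)$ and $(p-1)/n = o(\tau)$.
\end{enumerate}
Conditions \ref{A1}--\ref{A3} are taken from (M2)--(M5), (ID2) and the condition
on $K$ in RVLW. For fixed $T$, \ref{A2} is no restriction, since we may take
$a = 1/2$ and $C = 2^T$.

\begin{remark}\label{rem:gamma}
As printed, (M2) of RVLW bounds the moments of $\bs\Gamma_i$ but not those of
$\gamma_i$. Their proofs do use such a bound. \citet{VWL} assume bounded fourth
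moments and \citet{RVL} more than eight moments. The last part of \ref{A1} is
weaker than either, as it follows from bounded second moments.

Some condition of this kind is indispensable. Let $K < p$, let $\bs Z$ have
independent standard normal entries, and let $\gamma_i \sim N(0,c_n^2\bs I)$ be
independent of everything else. Since $\overline{\bs X}$ has a density,
$\bs F^\top\widehat{\bs\Pi}\,\overline{\bs X} \ne \bs 0$ almost surely on
$\{\widehat K = K\}$. On this event and for fixed $n$,
$\|\widehat{\bs X}^\top e\|_\infty$ therefore diverges in probability as
$c_n \to \infty$. The first-order conditions of the lasso give
$\|\widehat{\bs X}^\top\widehat{\bs X}(\widehat\beta_\lambda-\beta)\|_\infty
\ge \|\widehat{\bs X}^\top e\|_\infty - nT\lambda/2$, so no rate survives if $c_n$
grows fast enough.
\end{remark}

\begin{definition}
We say that a matrix $\bs A$ with $nT$ rows satisfies $\RE(S,\varphi)$ if
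$\varphi^2\|b_S\|_1^2 \le |S|\,\|\bs Ab\|^2/(nT)$ whenever
$\|b_{S^c}\|_1 \le 3\|b_S\|_1$.
\end{definition}

\subsection{Convergence rate of the HD-CCE estimator}

Let $\varphi > 0$ be fixed and put
\[ \rho = \sqrt{\frac{\log(2p)}{nT}} + \frac1n . \]

\begin{theorem}[Convergence rate]\label{theo:rate}
Assume \ref{A1}--\ref{A5}, $\lambda/\rho \to \infty$ and one of the following:
\begin{enumerate}[label=(\roman*)]
\item $s = o(\min\{n,T\})$, and $\bs Z$ satisfies $\RE(S,\varphi)$ with high
probability;
\item $s = o(n)$, and $\bs X^\perp$ satisfies $\RE(S,\varphi)$ with high
probability.
\end{enumerate}
Then $\|\widehat\beta_\lambda - \beta\|_1 \le 24 s\lambda/\varphi^2$ with high
probability.
\end{theorem}

\begin{corollary}[Theorem 6.1 of RVLW]\label{cor:rate}
Assume \ref{A1}--\ref{A3}, $\tau = o(p)$ and $p\sqrt{\log p/n} = o(\tau)$. Let
$h_n \to \infty$ and $\xi > 0$.
\begin{enumerate}[label=(\alph*)]
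\item Let $T \to \infty$, $(npT)^{1+\xi} = O(\min\{n,T\}^{\nu/2})$ and
$s = o(\min\{n,T\}/\log(npT))$. If $\bs Z$ satisfies $\RE(S,\varphi)$ with high
probability, then
\[ \|\widehat\beta_\lambda - \beta\|_1 = O_p(s\lambda) \quad\text{for}\quad
   \lambda = \frac{h_n\log(npT)}{\min\{n,\sqrt{nT}\}} . \]
\item Let $T$ be fixed, $(np)^{1+\xi} = O(n^{\nu/4})$ and
$s = o((np)^{-2/\nu}\sqrt{n/\log p})$.\footnote{Part (b) presupposes $p \ge 2$,
since it divides by $\log p$.} If $\bs X^\perp$ satisfies $\RE(S,\varphi)$ with
high probability, then
\[ \|\widehat\beta_\lambda - \beta\|_1 = O_p(s\lambda) \quad\text{for}\quad
   \lambda = h_n(n^2p)^{1/\nu}\sqrt{\frac{\log p}{n}} . \]
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the growth condition implies \ref{A4}, the conditions on $\tau$
imply \ref{A5}, and $\lambda \ge ch_n\rho$. Apply Theorem \ref{theo:rate}(i) for
(a) and Theorem \ref{theo:rate}(ii) for (b).
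\end{proof}

\begin{remark}
Theorem \ref{theo:rate} uses neither the moment condition (M1) of RVLW on the
factors nor a lower bound on the growth of $T$ relative to $n$ and $p$. For fixed
$T$ it removes the factor $(n^2p)^{1/\nu}$ from the rate.
\end{remark}

\subsection{Assumptions for the desparsified estimator}

\begin{enumerate}[label=(B\arabic*),leftmargin=1.2cm]
\item\label{B1} The $\varepsilon_{it}$ are i.i.d.\ with variance
$\sigma_\varepsilon^2 \ge c$.
\item\label{B2} The $u_{it}$ are independent across $i$ and $t$ with
$\ex u_{it}^2 \ge c$, and $u$ is independent of $\bs Z_{(-j)}$. All entries of
$u_i$ and $\mu_i$ have $L^\nu$-norm at most $C$.
\item\label{B3} $\sigma_K(\bs\Gamma_{-j}) \ge c\sqrt p$. With high probability,
$\widetilde{\bs X}$ satisfies $\RE(S,\varphi)$ and $\widetilde{\bs X}_{(-j)}$
satisfies $\RE(\textnormal{supp}\,\theta,\varphi)$.
\item\label{B4} $T = o(n)$, $\min\{\lambda,\kappa\}/\rho \to \infty$,
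$\kappa\|\theta\|_0 \to 0$ and $s\lambda\kappa\sqrt{nT} \to 0$, where
$\|\theta\|_0 = |\textnormal{supp}\,\theta|$.
\end{enumerate}

\subsection{Limit distribution of the desparsified estimator}

\begin{theorem}[Asymptotic normality]\label{theo:normal}
Under \ref{A1}--\ref{A5} and \ref{B1}--\ref{B4},
\[ \frac{\widetilde\Delta^\top\widetilde X_{(j)}}
        {\widetilde\sigma_\varepsilon\|\widetilde\Delta\|}
   (\widetilde b_j - \beta_j) \stackrel{d}{\longrightarrow} N(0,1). \]
\end{theorem}

\begin{remark}
This contains Theorem 6.2 of RVLW. Conditions \ref{B1}--\ref{B3} come from their
(M6)--(M8) and (INF1)--(INF3). We have written out the lower bounds on the two
error variances, which their proof treats as positive constants. It remains to
check \ref{B4}. They choose $\lambda$ as in Corollary \ref{cor:rate} and assume
$\kappa\|\theta\|_0 \to 0$. For large $T$ they take
$\kappa = C\sqrt{\log(np^2)}\log(npT)\{(nT)^{-1/2}+n^{-1}\}$ and assume
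$T\log^2(pT) = o(n)$ and $sh_n\log(npT)\kappa \to 0$. For fixed $T$ they take
$\kappa = C\sqrt{\log p/n}\,(np)^{(4+2\xi)/\nu}$ and assume
$sh_n\log(p)(n^2p)^{1/\nu}(np)^{(4+2\xi)/\nu} = o(\sqrt n)$. In each case
$\kappa/\rho \to \infty$, and the condition on $s$ says exactly that
$s\lambda\kappa\sqrt{nT} \to 0$.
\end{remark}


\section{Concluding remarks}

The two terms of $\rho$ have separate sources. The first is the usual noise level
of the lasso with $nT$ observations. The second is the cost of estimating the
factor space, and it is negligible on the scale $(nT)^{-1/2}$ when $T = o(n)$.
Principal components appear only in Proposition \ref{prop:proj}. Theorem
\ref{theo:rate} therefore holds for every orthogonal projection that is computed
from the regressors and satisfies \eqref{eq:proj}.


{\small
\begin{thebibliography}{99}
\bibitem[Bickel et al.(2009)]{BRT} Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B.
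(2009). Simultaneous analysis of Lasso and Dantzig selector.
\emph{Ann. Statist.} \textbf{37} 1705--1732.
\bibitem[Bradley(2005)]{Bradley} Bradley, R.~C. (2005). Basic properties of strong
mixing conditions. A survey and some open questions.
\emph{Probab. Surv.} \textbf{2} 107--144.
\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG} B\"uhlmann, P. and van de Geer,
S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\bibitem[Burkholder(1973)]{Burkholder} Burkholder, D.~L. (1973). Distribution
function inequalities for martingales. \emph{Ann. Probab.} \textbf{1} 19--42.
\bibitem[Chen et al.(2026)]{CPC} Chen, B., Polselli, A. and Clarke, P.~S. (2026).
Double machine learning with high-dimensional interactive fixed effects.
arXiv:2608.01137.
\bibitem[McLeish(1975)]{McLeish} McLeish, D.~L. (1975). A maximal inequality and
dependent strong laws. \emph{Ann. Probab.} \textbf{3} 829--839.
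\bibitem[Nagaev(1979)]{Nagaev} Nagaev, S.~V. (1979). Large deviations of sums of
independent random variables. \emph{Ann. Probab.} \textbf{7} 745--789.
\bibitem[Pesaran(2006)]{Pesaran} Pesaran, M.~H. (2006). Estimation and inference
in large heterogeneous panels with a multifactor error structure.
\emph{Econometrica} \textbf{74} 967--1012.
\bibitem[R\"ucker et al.(2025)]{RVLW} R\"ucker, M., Vogt, M., Linton, O. and
Walsh, C. (2025). Estimation and inference in high-dimensional panel data models
with interactive fixed effects. arXiv:2206.12152, revised version.
\bibitem[R\"ucker et al.(2026)]{RVL} R\"ucker, M., Vogt, M. and Linton, O. (2026).
High-dimensional panel data models with interactive fixed effects: beyond the
linear case. arXiv:2608.02055.
\bibitem[Schmidt et al.(1995)]{SSS} Schmidt, J.~P., Siegel, A. and Srinivasan, A.
(1995). Chernoff--Hoeffding bounds for applications with limited independence.
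\emph{SIAM J. Discrete Math.} \textbf{8} 223--250.
\bibitem[van de Geer et al.(2014)]{vdG} van de Geer, S., B\"uhlmann, P., Ritov, Y.
and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for
high-dimensional models. \emph{Ann. Statist.} \textbf{42} 1166--1202.
\bibitem[Vogt et al.(2022)]{VWL} Vogt, M., Walsh, C. and Linton, O. (2022). CCE
estimation of high-dimensional panel data models with interactive fixed effects.
arXiv:2206.12152v1.
\bibitem[Volkonskii and Rozanov(1959)]{VR} Volkonskii, V.~A. and Rozanov, Yu.~A.
(1959). Some limit theorems for random functions I.
\emph{Theory Probab. Appl.} \textbf{4} 178--197.
\bibitem[Wedin(1972)]{Wedin} Wedin, P.-\AA. (1972). Perturbation bounds in
connection with singular value decomposition. \emph{BIT} \textbf{12} 99--111.
\end{thebibliography}}


\newpage
\begin{center}{\LARGE\textbf{Technical Appendices}}\end{center}

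\noindent We use Weyl's inequality
$|\sigma_k(\bs A)-\sigma_k(\bs B)| \le \|\bs A-\bs B\|$ and three textbook
inequalities, stated for $2 \le q < \nu$.
\begin{itemize}
\item \emph{Burkholder's inequality} \citep{Burkholder}, combined with
Minkowski's: martingale differences $D_l$ satisfy
$\|\sum_l D_l\|_{L^q}^2 \le C_q\sum_l\|D_l\|_{L^q}^2$.
\item \emph{McLeish's inequality} \citep[Lemma 2.1]{McLeish}: if $\ex V = 0$ and
the strong mixing coefficient between $\sigma(V)$ and $\mathcal G$ is at most
$\alpha$, then
$\|\ex[V\mid\mathcal G]\|_{L^q} \le 6\alpha^{1/q-1/\nu}\|V\|_{L^\nu}$.
\item \emph{The Fuk--Nagaev inequality} \citep[Corollary 1.8]{Nagaev}: for
independent centred $V_i$ and $x > 0$,
\[ \pr\Big(\Big|\sum_i V_i\Big| > x\Big) \le
   \frac{C_q\sum_i\ex|V_i|^q}{x^q}
   + 2\exp\Big(-\frac{c_qx^2}{\sum_i\ex V_i^2}\Big). \]
\end{itemize}


\def\theequation{A.\arabic{equation}}
\setcounter{equation}{0}
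\section*{Appendix A: Proof of Theorem \ref{theo:rate}}

Steps 1--3 derive the theorem from Proposition \ref{prop:sums}, which does not
involve $\widehat{\bs\Pi}$ and is proved in Step 4. By \ref{A4}, we can fix
$q \in (2,\nu)$ close to $\nu$ and $\eta > 0$ small such that
\begin{equation}\label{eq:q}
p\max\{n,T\} = o(B^{q/2}), \qquad\text{where } B = n^{1-2\eta}.
\end{equation}

\subsection*{Step 1: Analysis of the projection}

\begin{propA}\label{prop:proj}
With high probability, $\widehat K = K$. Moreover,
\begin{equation}\label{eq:proj}
\|\widehat{\bs\Pi}\bs F\|_F = O_p\big(\sqrt{T/n}\big), \qquad
\|\widehat{\bs\Pi}-\bs\Pi\| = O_p(n^{-1/2}).
\end{equation}
\end{propA}

\begin{proof}
Every entry of $\overline{\bs Z}$ and of $\overline{\bs\Gamma}-\bs\Gamma$ has
second moment at most $C/n$. Bounding spectral by Frobenius norms, we get
$\|\overline{\bs Z}\| = O_p(\sqrt{pT/n})$ and
$\|\overline{\bs\Gamma}-\bs\Gamma\| = O_p(\sqrt{p/n})$. In particular,
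$\sigma_K(\overline{\bs\Gamma}) \ge c\sqrt p$ with high probability. Weyl's
inequality for
$\overline{\bs X} = \bs F\overline{\bs\Gamma}^\top + \overline{\bs Z}$ gives
\[ \sigma_K(\overline{\bs X}) \ge
   \sqrt T\sigma_K(\overline{\bs\Gamma}) - \|\overline{\bs Z}\|, \qquad
   \sigma_{K+1}(\overline{\bs X}) \le \|\overline{\bs Z}\| . \]
Since $\widehat\psi_k = \sigma_k^2(\overline{\bs X})/T$, we have
$\widehat\psi_K \ge cp$ with high probability, and
$\widehat\psi_{K+1} = O_p(p/n)$ if $p > K$. By \ref{A5}, $\widehat K = K$ with
high probability.

On that event, $\bs I-\widehat{\bs\Pi}$ projects onto the first $K$ left singular
vectors of $\overline{\bs X}$, so
$\|\widehat{\bs\Pi}\,\overline{\bs X}\| = \sigma_{K+1}(\overline{\bs X})
\le \|\overline{\bs Z}\|$. Hence
\[ \sigma_K(\overline{\bs\Gamma})\,\|\widehat{\bs\Pi}\bs F\|
   \le \|\widehat{\bs\Pi}\bs F\overline{\bs\Gamma}^\top\|
   = \|\widehat{\bs\Pi}(\overline{\bs X}-\overline{\bs Z})\|
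   \le 2\|\overline{\bs Z}\| . \]
As $K$ is fixed, this is the first bound. The second follows because
$\widehat{\bs\Pi}$ and $\bs\Pi$ have the same trace, which gives
$\|\widehat{\bs\Pi}-\bs\Pi\|_F^2 = 2\tr(\widehat{\bs\Pi}\bs P)
= 2\|\widehat{\bs\Pi}\bs F\|_F^2/T$.
\end{proof}

\subsection*{Step 2: Analysis of the effective noise}

The next two propositions use neither \ref{A5} nor the lower bound on
$\sigma_K(\bs\Gamma)$.

\begin{propA}\label{prop:sums}
We have
\begin{gather}
\max_j \sum_i \big\{ \|\Gamma_{i,j}\|^2 + T^{-1}\|X_{i(j)}\|^2
  + \|\bs PZ_{i(j)}\|^2 \big\} = O_p(n), \label{eq:sum1} \\
\max_j \Big\|\sum_i Z_{i(j)}\gamma_i^\top\Big\|_F
  = O_p(\sqrt{nT}) + o_p(n). \label{eq:sum2}
\end{gather}
\end{propA}

\begin{propA}\label{prop:noise}
Let $\bs M$ be any random orthogonal projection of $\reals^T$ with
$\|\bs M\bs F\|_F = O_p(\sqrt{T/n})$. Then
\begin{equation}\label{eq:factor}
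\max_j\Big|\sum_i X_{i(j)}^\top\bs M\bs F\gamma_i\Big|
  = O_p(T) + o_p(\sqrt{nT}).
\end{equation}
If $\bs M$ is a function of $\bs X$, then also
$\max_j|\sum_i X_{i(j)}^\top\bs Me_i| = O_p(nT\rho)$.
\end{propA}

\begin{proof}
Put $\bs G = \bs M\bs F$. Since $\bs F^\top\bs M\bs F = \bs G^\top\bs G$,
\[ \sum_i X_{i(j)}^\top\bs M\bs F\gamma_i
   = \sum_i (\bs G\Gamma_{i,j})^\top\bs G\gamma_i
   + \tr\Big(\bs G^\top\sum_i Z_{i(j)}\gamma_i^\top\Big). \]
By the Cauchy--Schwarz inequality, \ref{A1} and Proposition \ref{prop:sums}, the
right-hand side is bounded in absolute value, uniformly in $j$, by
$\|\bs G\|_F^2\,O_p(n) + \|\bs G\|_F\{O_p(\sqrt{nT})+o_p(n)\}$. This proves
\eqref{eq:factor}.

Now let $\bs M$ be a function of $\bs X$. Given $\bs X$, the variables
$V_{ij} = (\bs MX_{i(j)})^\top\varepsilon_i$ are centred and independent across
$i$. By Lemma \ref{lem:moment} below, their conditional $L^q$-norms are at most
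$C\|\bs MX_{i(j)}\| \le C\|X_{i(j)}\|$. For $x = L\sqrt{nT\log(2p)}$ with
$L \ge 1$, the Fuk--Nagaev inequality yields
\[ \pr\Big(\max_j\Big|\sum_i V_{ij}\Big| > x \,\Big|\, \bs X\Big)
   \le \frac{C\sum_{i,j}\|X_{i(j)}\|^q}{(nT)^{q/2}}
   + 2p\exp\Big(-\frac{cL^2nT\log(2p)}{\max_j\|X_{(j)}\|^2}\Big). \]
Jensen's inequality and \ref{A1} give $\ex\|X_{i(j)}\|^q \le CT^{q/2}$. So the
first term has mean $O(np/n^{q/2})$, which tends to $0$ by \eqref{eq:q}. By
\eqref{eq:sum1}, $\max_j\|X_{(j)}\|^2 = O_p(nT)$, so for large $L$ the second term
is arbitrarily small with probability arbitrarily close to $1$. Thus
$\max_j|\sum_iV_{ij}| = O_p(\sqrt{nT\log(2p)})$. Adding \eqref{eq:factor} gives
the last claim.
\end{proof}

\subsection*{Step 3: Analysis of the lasso}

We first transfer the restricted eigenvalue condition. Let $\bs A = \bs Z$ in case
(i) and $\bs A = \bs X^\perp$ in case (ii), and put
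$d = \max_j\|\widehat X_{(j)}-A_{(j)}\|/\sqrt{nT}$. We have
\[ \widehat X_{i(j)} - \bs\Pi X_{i(j)} = (\widehat{\bs\Pi}-\bs\Pi)X_{i(j)},
   \qquad \bs\Pi X_{i(j)} - Z_{i(j)} = -\bs PZ_{i(j)} . \]
By \eqref{eq:proj} and \eqref{eq:sum1}, $d = O_p(n^{-1/2}+T^{-1/2})$ in case (i)
and $d = O_p(n^{-1/2})$ in case (ii). In both cases $d\sqrt s = o_p(1)$. Hence,
with high probability, all $b$ with $\|b_{S^c}\|_1 \le 3\|b_S\|_1$ satisfy
\[ \frac{\sqrt s\,\|\widehat{\bs X}b\|}{\sqrt{nT}}
   \ge \frac{\sqrt s\,\|\bs Ab\|}{\sqrt{nT}} - d\sqrt s\,\|b\|_1
   \ge (\varphi - 4d\sqrt s)\|b_S\|_1 \ge \frac\varphi2\|b_S\|_1 . \]
That is, $\widehat{\bs X}$ satisfies $\RE(S,\varphi/2)$.

Propositions \ref{prop:proj} and \ref{prop:noise} show that
$4\|\widehat{\bs X}^\top e\|_\infty \le nT\lambda$ with high probability. Work on
the intersection of these two events and put
$\delta = \widehat\beta_\lambda-\beta$. Comparing the lasso criterion at
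$\widehat\beta_\lambda$ and at $\beta$, we obtain
\begin{equation}\label{eq:lasso}
\frac{\|\widehat{\bs X}\delta\|^2}{nT}
\le \frac\lambda2\|\delta\|_1 + \lambda\|\delta_S\|_1 - \lambda\|\delta_{S^c}\|_1
= \frac\lambda2\big(3\|\delta_S\|_1 - \|\delta_{S^c}\|_1\big).
\end{equation}
Thus $\|\delta_{S^c}\|_1 \le 3\|\delta_S\|_1$, and $\RE(S,\varphi/2)$ gives
$\varphi^2\|\delta_S\|_1^2/4 \le 3s\lambda\|\delta_S\|_1/2$. We conclude that
$\|\delta\|_1 \le 4\|\delta_S\|_1 \le 24s\lambda/\varphi^2$, as claimed.

\subsection*{Step 4: Proof of intermediate results}

\begin{lemmaA}\label{lem:moment}
Let $V_1,\dots,V_m$ be centred, with $\|V_l\|_{L^\nu} \le C$ and strong mixing
coefficients at most $\alpha(k)$. Then $\|\sum_l v_lV_l\|_{L^q} \le C\|v\|$ for
all $v \in \reals^m$.
\end{lemmaA}

\begin{proof}
Let $\ex_l$ be the conditional expectation given $V_1,\dots,V_l$, with
$\ex_l = \ex$ for $l \le 0$. Then $V_l = \sum_{k \ge 0}D_{lk}$, where
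$D_{lk} = \ex_{l-k}V_l - \ex_{l-k-1}V_l$. McLeish's inequality gives
$\|D_{lk}\|_{L^q} \le Ca^{k(1/q-1/\nu)}$. For fixed $k$, the $D_{lk}$ are
martingale differences in $l$, so Burkholder's inequality gives
$\|\sum_lv_lD_{lk}\|_{L^q} \le C\|v\|a^{k(1/q-1/\nu)}$. Sum over $k$.
\end{proof}

\begin{lemmaA}\label{lem:squares}
Let $m \in \{n,T\}$. For each $j \le p$, let $V_{1j},\dots,V_{mj}$ satisfy
$\|V_{lj}\|_{L^q} \le C_0$ and have strong mixing coefficients at most
$n\alpha(k)$. Then, uniformly over all such arrays,
\[ \pr\Big(\max_j\sum_lV_{lj}^2 > 2C_0^2m + n^{1-\eta}\Big) \to 0 . \]
\end{lemmaA}

\begin{proof}
By Markov's inequality and \eqref{eq:q},
$\pr(\max_{l,j}V_{lj}^2 > B) \le C_0^q\,mp/B^{q/2} \to 0$. We may therefore
truncate. Fix $j$ and put $W_l = \min\{V_{lj}^2/B,1\}$ and $W = \sum_lW_l$. Let
$r = \lceil\log^2n\rceil$ and $g = r^2$. Call a tuple $(l_1,\dots,l_r)$
\emph{separated} if any two of its entries differ by at least $g$. If the entries
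are chosen one at a time, each rules out fewer than $2g$ indices. Since
$0 \le W_l \le 1$, it follows that
\[ (W-2rg)_+^r \le \sum_{\text{separated}} W_{l_1}\cdots W_{l_r}. \]
For variables $U,U'$ with values in $[0,1]$,
$\cov(U,U') = \int_0^1\!\int_0^1\cov(1_{\{U>x\}},1_{\{U'>y\}})\,dx\,dy$ is at most
their strong mixing coefficient. Splitting off the factor with the largest index
repeatedly, we find that each separated product has mean at most
$\ex W_{l_1}\cdots\ex W_{l_r} + rn\alpha(g)$. Therefore
\[ \ex(W-2rg)_+^r \le (\ex W)^r + m^r rn\alpha(g) \le (\ex W+1)^r \]
for large $n$, because $\log(m^r rn) = O(\log^3n)$ while $g \ge \log^4n$. By
Markov's inequality, $W \le 2rg + 2(\ex W+1)$ outside an event of probability at
most $2^{-r} = o(1/p)$. For large $n$ this inequality implies
$BW \le 2C_0^2m + 2B(rg+1) \le 2C_0^2m + n^{1-\eta}$. A union bound over $j$
finishes the proof.
\end{proof}

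\begin{proof}[Proof of Proposition \ref{prop:sums}]
Each of the variables $\|\Gamma_{i,j}\|$, $\|X_{i(j)}\|/\sqrt T$ and
$\|\bs PZ_{i(j)}\| = \|\bs F^\top Z_{i(j)}\|/\sqrt T$ is independent across $i$
and bounded in $L^q$. For the first two, the bound follows from \ref{A1}. For the
third it follows from Lemma \ref{lem:moment}, since $\bs F/\sqrt T$ has $K$
columns of unit length. Lemma \ref{lem:squares} with $m = n$ gives
\eqref{eq:sum1}.

For \eqref{eq:sum2}, fix a unit vector $v \in \reals^n$ and put
$V_{tj} = \sum_iv_iZ_{it,j}$. Lemma \ref{lem:moment}, applied across $i$, shows
that $\|V_{tj}\|_{L^q} \le C$. The series $(V_{tj})_t$ is a pointwise function of
$n$ independent series, so its mixing coefficients are at most $n\alpha(k)$
\citep[Theorem 5.1]{Bradley}. Indeed, replace the future of one unit at a time by
an independent copy. Conditioning on the other units shows that each replacement
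changes the joint probability of a past and a future event by at most $\alpha(k)$.
Lemma \ref{lem:squares} with $m = T$ now gives
\[ \sup_{\|v\|=1}\pr\Big(\max_j\Big\|\sum_iv_iZ_{i(j)}\Big\|^2
   > CT + n^{1-\eta}\Big) \to 0 . \]
The loadings are independent of $\bs Z$. We may thus condition on them and, for
each $k \le K$, take $v$ proportional to $(\gamma_{1,k},\dots,\gamma_{n,k})$. With
high probability,
\[ \max_j\Big\|\sum_iZ_{i(j)}\gamma_i^\top\Big\|_F^2
   \le (CT+n^{1-\eta})\sum_i\|\gamma_i\|^2 , \]
and \eqref{eq:sum2} follows from \ref{A1}.
\end{proof}


\def\theequation{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B: Proof of Theorem \ref{theo:normal}}

\subsection*{Step 1: Analysis of the two lasso regressions}

Since $\widehat K = K$ with high probability, we may replace $\widehat K$ by $K$
in all definitions. Then $\widetilde{\bs\Pi}$ is a function of $\bs X_{(-j)}$. By
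\ref{B3}, the proof of Proposition \ref{prop:proj} applies to
$\overline{\bs X}_{(-j)}$, so \eqref{eq:proj} holds for $\widetilde{\bs\Pi}$.

By \ref{B2}, the nodewise equation \eqref{eq:node} is an instance of
\eqref{eq:model} that satisfies \ref{A1} and \ref{A2}, with
$(\bs X_{i(-j)},\mu_i,u_i)$ in place of $(\bs X_i,\gamma_i,\varepsilon_i)$.
Proposition \ref{prop:noise} with $\bs M = \widetilde{\bs\Pi}$ therefore covers
both regressions. Using \ref{B3} in the argument that starts at \eqref{eq:lasso},
we get
\begin{equation}\label{eq:l1}
\|\widetilde\beta-\beta\|_1 = O_p(s\lambda) = o_p(1), \qquad
\|\widetilde\theta-\theta\|_1 = O_p(\kappa\|\theta\|_0) = o_p(1).
\end{equation}
Here $s\lambda \to 0$ follows from \ref{B4}, because $\kappa\sqrt{nT} \to \infty$.

\subsection*{Step 2: Analysis of the residuals}

Since $\bs\Pi w_i = \bs\Pi u_i$ and $\bs\Pi e_i = \bs\Pi\varepsilon_i$,
\begin{align*}
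\widetilde\Delta_i - \bs\Pi u_i
 &= \widetilde{\bs\Pi}\bs X_{i(-j)}(\theta-\widetilde\theta)
    + (\widetilde{\bs\Pi}-\bs\Pi)w_i, \\
\widetilde\epsilon_i - \bs\Pi\varepsilon_i
 &= \widetilde{\bs\Pi}\bs X_i(\beta-\widetilde\beta)
    + (\widetilde{\bs\Pi}-\bs\Pi)e_i .
\end{align*}
The norms $\|w\|$, $\|e\|$ and $\max_l\|X_{(l)}\|$ are $O_p(\sqrt{nT})$. By
\eqref{eq:proj} and \eqref{eq:l1}, both differences, stacked over $i$, have
Euclidean norm $o_p(\sqrt{nT})$.

The variables $\|\bs\Pi u_i\|^2/T$ are independent, with bounded second moments
and means at least $c(T-K)/T \ge c/(K+1)$. So their maximum is $O_p(\sqrt n)$, and
by Chebyshev's inequality their average is bounded away from $0$ with high
probability. Consequently,
\begin{equation}\label{eq:res}
\|\widetilde\Delta\| \ge c\sqrt{nT} \text{ with high probability}, \qquad
\|\widetilde\Delta\|_\infty = o_p(\sqrt{nT}).
\end{equation}
In the same way, $\ex\|\bs\Pi\varepsilon_i\|^2 = (T-K)\sigma_\varepsilon^2$ and
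Chebyshev's inequality give
$\widetilde\sigma_\varepsilon^2 = \sigma_\varepsilon^2 + o_p(1)$.

\subsection*{Step 3: Derivation of the limit distribution}

The first-order conditions of the nodewise lasso give
$\|\widetilde{\bs X}_{(-j)}^\top\widetilde\Delta\|_\infty \le nT\kappa/2$ and
$\widetilde\Delta^\top\widetilde X_{(j)}
= \|\widetilde\Delta\|^2 + nT\kappa\|\widetilde\theta\|_1/2$. In particular,
$\widetilde b_j$ is well defined with high probability. As
$\widetilde{\bs\Pi}\widetilde\Delta_i = \widetilde\Delta_i$,
\[ \widetilde\Delta^\top\widetilde X_{(j)}(\widetilde b_j-\beta_j)
   = \widetilde\Delta^\top\widetilde{\bs X}_{(-j)}(\beta-\widetilde\beta)_{-j}
   + \sum_i\widetilde\Delta_i^\top\bs F\gamma_i
   + \widetilde\Delta^\top\varepsilon . \]
The first term is $O_p(nT\kappa s\lambda) = o_p(\sqrt{nT})$. The second equals
\[ (\theta-\widetilde\theta)^\top
   \sum_i\bs X_{i(-j)}^\top\widetilde{\bs\Pi}\bs F\gamma_i
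   + \sum_iw_i^\top\widetilde{\bs\Pi}\bs F\gamma_i . \]
The bound \eqref{eq:factor} applies to both sums, since $w_i = \bs F\mu_i+u_i$ is
itself a single regressor of the form \eqref{eq:model}. As $T = o(n)$, the second
term is also $o_p(\sqrt{nT})$.

Finally, $\widetilde\Delta$ is a function of $\bs X$, which is independent of
$\varepsilon$. The Berry--Esseen inequality for independent summands and
\eqref{eq:res} give
\[ \sup_z\Big|\pr\Big(\frac{\widetilde\Delta^\top\varepsilon}
   {\sigma_\varepsilon\|\widetilde\Delta\|} \le z\,\Big|\,\bs X\Big)-\Phi(z)\Big|
   \le \frac{C\sum_{i,t}|\widetilde\Delta_{it}|^3\,\ex|\varepsilon_{it}|^3}
            {\sigma_\varepsilon^3\|\widetilde\Delta\|^3}
   \le \frac{C\|\widetilde\Delta\|_\infty}{\|\widetilde\Delta\|} = o_p(1), \]
where $\Phi$ is the standard normal distribution function. By bounded convergence,
the normal limit also holds unconditionally. Dividing the decomposition by
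$\widetilde\sigma_\varepsilon\|\widetilde\Delta\|$ and applying Slutsky's lemma
proves the theorem. \qed

\end{document}
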